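# When is serial dependence in the random coefficients of an autoregressive process visible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an RCAR$(p)$ process with serially dependent coefficients can have exactly the law of one with i.i.d. coefficients. Take a smooth analytic noise density and coefficients with an exponential moment. Then this never happens for $p=1$, and it happens with every noise for $p\geq3$. For $p=2$, it happens if and only if the noise density solves a linear differential equation with polynomial coefficients. We also show that the lag-one autocovariance of the $k$-th coefficient is identifiable if and only if $k=1$, or $k=p$ and the noise is not Gaussian.

## 1. Introduction and Motivations

The random coefficient autoregressive process of order $p$ is given by
$$X_t=\sum_{k=1}^p a_{k,t}\,X_{t-k}+\varepsilon_t,\tag{1.1}$$
where the unobserved vectors $a_t=(a_{1,t},\dots,a_{p,t})$ are independent of the i.i.d. noise $(\varepsilon_t)$. In the classical theory of Anděl (1976) and Nicholls and Quinn (1982), they are i.i.d. too. Proïa and Soltane (2018, 2020) question this assumption and study the coefficients
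$$a_{k,t}=\theta_k+\eta_{k,t}+\alpha_k\,\eta_{k,t-1},\tag{1.2}$$
driven by $p$ mutually uncorrelated white noises. They show that least squares is then inconsistent in general. They build a test for serial correlation when $p=1$, and call for such tests at higher orders.

A question comes before the construction of any test. *Does serial dependence in the coefficients always leave a trace in the law of $(X_t)$?* We answer it without imposing a model on the dependence. The answer depends on the order, on which coefficient is considered and, less expectedly, on the noise. At order two, Gaussian or Student noise can hide the dependence completely, whereas logistic noise reveals the whole law of the coefficient process.

The closest positive results that we know for a single series are of order one. Besides the parametric test above, Athreya, Saha and Srivastava (2017) recover the laws of the noise and of an i.i.d. coefficient. Our Proposition 2.1 extends their device of conditioning on a zero observation. Lee (2025) and Tang and Yu (2026) study identification in short panels, where the autoregressive coefficient is random across individuals but fixed in time.

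On the negative side, Hoderlein, Holzmann and Meister (2017) and Masten (2018) show that the joint law of the coefficients is not identified in some static systems of equations. Our construction for $p\geq3$ is a time series counterpart of Masten's obstruction, which comes from regressors shared by two equations. That obstruction is absent when $p=2$. There we use the principle that a differential operator annihilating a mixture kernel prevents identification. It appears in Wijsman (1958) and is developed by Le, Bariletto, Rinaldo and Ho (2026). We find the operator by the dimension count of Lipshitz (1988) and Zeilberger (1990), and we prove a converse: for every noise to which the count does not apply, identification holds. The exceptional role of the Gaussian law in Theorem 2.3 recalls Reiersøl (1950).

Section 2 states the results, Section 3 gives explicit examples, and Section 4 contains the proofs. The signed measures behind the counterexamples are built in the Appendix.

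## 2. Visibility of serial dependence in the coefficients

The following hypothesis is in force throughout.

**(H)** The noise is centered with finite variance $\sigma^2$. Its density $f$ is positive and real analytic on $\mathbb R$, and all the derivatives of $f$ are integrable (hence bounded).

We call $f$ *holonomic* if $\sum_{d=0}^r q_d f^{(d)}=0$ for some polynomials $q_d$, not all zero. Gaussian densities, their finite mixtures and Student densities are holonomic. The logistic and hyperbolic secant densities are not. Indeed, they have infinitely many complex poles, and a pole of a solution must be a zero of the leading polynomial. All these examples satisfy (H) when they are centered with finite variance.

In vector form, (1.1) reads $\Phi_t=C(a_t)\Phi_{t-1}+E_t$, where $\Phi_t=(X_t,\dots,X_{t-p+1})^T$, $E_t=(\varepsilon_t,0,\dots,0)^T$ and $C(a_t)$ is the companion matrix. Let $\Pi_n(a)=C(a_n)\cdots C(a_1)$. A coefficient process $a$ is *stable* if it is strictly stationary and ergodic, with $\mathbb E\ln^+\|a_0\|<\infty$, and if its Lyapunov exponent is negative. This exponent is the deterministic a.s. limit of $n^{-1}\ln\|\Pi_n(a)\|$. By Brandt (1986) and Thm. 1.1 of Bougerol and Picard (1992), (1.1) then has the unique strictly stationary solution
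$$\Phi_t=E_t+\sum_{j\geq1}C(a_t)\cdots C(a_{t-j+1})E_{t-j}.\tag{2.1}$$
An i.i.d. sequence with $\sum_k\mathbb E|a_{k,0}|<1$ is stable, because $\mathbb E|\Pi_n(a)|\leq C(\mathbb E|a_0|)^n$ entrywise and this companion matrix has spectral radius less than 1.

A stable process is *admissible* if $\mathbb E\,e^{c\|a_0\|}<\infty$ for some $c>0$. Two stable processes are *twins* if their stationary solutions have the same law. A feature of the coefficients is *identifiable* if admissible twins always share it.

For a deterministic real sequence $x=(x_t)_{t\in\mathbb Z}$, set
$$m_t(x)=\sum_{k=1}^p a_{k,t}\,x_{t-k}\qquad\text{and}\qquad L_n(a,x)=\prod_{t=1}^n f\big(x_t-m_t(x)\big).$$
Our first statement shows in particular that nothing is lost by treating $f$ as known.

**Proposition 2.1.** *For stable coefficients, the law of $(X_t)$ determines the functions*
$$F_n(x_1,\dots,x_n)=\mathbb E[L_n(a,x)],\qquad\text{where } x_t=0\text{ for }t\leq0.$$
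*In particular, it determines $f=F_1$.*

**Theorem 2.1.** *The law of the coefficient process is identifiable if and only if*
$$p=1,\qquad\text{or}\qquad p=2\ \text{ and } f \text{ is not holonomic}.$$
*In all other cases, take any admissible i.i.d. sequence whose marginal law dominates a positive multiple of Lebesgue measure on some ball. It has a finitely dependent twin, with the same marginal law, which is not i.i.d.*

Any test of the hypothesis of i.i.d. coefficients therefore has power at most equal to its level against this twin, at every sample size. For non-holonomic noise, we can describe all the twins at every order.

**Theorem 2.2.** *Assume that $p=1$ or that $f$ is not holonomic. Two admissible processes are twins if and only if they give the same law to $(m_t(x))_{t\in\mathbb Z}$ for every deterministic $x$. Moreover, two admissible twins, each made of $p$ mutually independent coordinate processes, have the same law.*

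We now turn from dependence to correlation. Let
$$\gamma_{j,k}(h)=\operatorname{Cov}(a_{j,t},a_{k,t+h})\qquad\text{and}\qquad\beta_k=\gamma_{k,k}(1),$$
with $\gamma_{j,k}(h)=0$ when an index lies outside $\{1,\dots,p\}$. In model (1.2), $\beta_k=\alpha_k\operatorname{Var}(\eta_{k,0})$, and these quantities are the source of the bias of least squares.

**Theorem 2.3.** *The autocovariance $\beta_k$ is identifiable if and only if*
$$k=1,\qquad\text{or}\qquad k=p\ \text{ and the noise is not Gaussian}.$$
*In all other cases, some admissible i.i.d. sequence has an admissible, finitely dependent twin with $\beta_k\neq0$. For non-Gaussian noise, a linear function of the matrix $(\gamma_{j,k}(1))$ is identifiable if and only if it is a linear combination of the sums*
$$\gamma_{j,k}(1)+\gamma_{k-1,j+1}(1),\qquad 1\leq j,k\leq p.\tag{2.2}$$

Finally, the exponential moment in Theorem 2.1 cannot be replaced by a stretched exponential one.

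**Proposition 2.2.** *Let $p=2$ and $0<\kappa<1$. Take a stable i.i.d. sequence whose marginal density is bounded below by $c\,e^{-\|a\|^\kappa}$ on $\mathbb R^2$, with $c>0$. There is a finitely dependent process with the same marginal law, not i.i.d., which is its twin for every noise satisfying (H).*

## 3. Illustration and Perspectives

For $p\geq3$, invisible correlation can be written down explicitly.

**Proposition 3.1.** *Let $a$ be a stable i.i.d. Gaussian sequence. Let $b$ be a finitely dependent stationary Gaussian process with the same marginal law, whose autocovariances satisfy*
$$\gamma_{j,k}(h)+\gamma_{k-h,j+h}(h)=0\qquad(h\geq1,\ 1\leq j,k\leq p).\tag{3.1}$$
*Then $b$ is a twin of $a$, whatever the noise.*

Take $p=3$ and two independent $\mathcal N(0,\tau)$ white noises $(\zeta_t)$ and $(\eta_t)$. Set
$$b_{1,t}=\theta_1+\zeta_t,\qquad b_{2,t}=\theta_2+\eta_t+\alpha\,\eta_{t-1},\qquad b_{3,t}=\theta_3-\alpha\,\zeta_{t-1}.$$
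Each coefficient has the form (1.2), and the three are independent at any given time. The only nonzero autocovariances at positive lags are $\gamma_{2,2}(1)=\alpha\tau$ and $\gamma_{1,3}(1)=-\alpha\tau$, so (3.1) holds.

Choose $\theta=(0.2,0,0)$, $\tau=0.04$ and $\alpha=1$. The second coefficient then has autocorrelation $1/2$, the largest possible for an MA(1) process. The $L^2$ norms of the three coefficients sum to less than 1, so the i.i.d. version is stable and its solution has finite variance. Hence $(X_t)$ has exactly the law of a classical RCAR(3) process, and least squares is strongly consistent for $\theta$.

The absence of *lagged* cross-correlation between the noises in (1.2) is thus an identifying assumption. For non-Gaussian noise, (2.2) shows that it suffices to identify every $\beta_k$.

Longer memory can be hidden in the same way. When $p=2q+1$, the lag-$h$ autocovariance of the middle coefficient is cancelled by the coefficients of ranks $q+1-h$ and $q+1+h$, for each $h\leq q$. In general, the solutions of (3.1) form a space of dimension $\sum_{h=1}^{p-2}\binom{p-h}{2}=\binom p3$. For non-holonomic noise, Theorem 2.2 and formula (4.1) below show that these are exactly the invisible directions of the autocovariance function.

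Our results concern identification, and we claim no rate of estimation. Two questions remain open. The first is to classify the identifiable autocovariances beyond lag one for holonomic noise. The second is whether, with Gaussian noise, $\beta_p$ can still be hidden when the marginal law of the coefficients has a density. Our example for that case has a singular component.

## 4. Technical proofs

### 4.1. Proof of Proposition 2.1

Let $r\geq p$ and $n\geq0$. By (2.1), $(\varepsilon_t)_{t>-r}$ is independent of $(a,(X_s)_{s\leq-r})$. Hence $(X_{1-r},\dots,X_n)$ has the density
$$q_{r,n}(x_{1-r},\dots,x_n)=\mathbb E\prod_{t=1-r}^n f\Big(x_t-\sum_{k=1}^pa_{k,t}Y_{t-k}\Big),$$
where $Y_s=x_s$ for $s>-r$ and $Y_s=X_s$ for $s\leq-r$. This density is continuous by bounded convergence, so the law of $(X_t)$ determines it at every point. At $x_{1-r}=\dots=x_0=0$, it equals $f(0)^{r-p}\,\mathbb E[w_{-r}L_n(a,x)]$, where
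$$w_s=\prod_{j=1}^p f\Big(-\sum_{k=j}^pa_{k,s+j}X_{s+j-k}\Big).$$

The pair $(a,\varepsilon)$ is ergodic, as the independent product of an ergodic process and an i.i.d. one. So $(w_s)$ is stationary and ergodic, and it is also positive and bounded. Since $L_n$ is bounded, the ergodic theorem gives, as $R\to\infty$,
$$\frac1R\sum_{r=p}^{p+R-1}\frac{q_{r,n}(0,\dots,0,x_1,\dots,x_n)}{q_{r,0}(0,\dots,0)}=\mathbb E\Big[L_n(a,x)\,\frac1R\sum_{r=p}^{p+R-1}\frac{w_{-r}}{\mathbb E w_0}\Big]\longrightarrow F_n(x_1,\dots,x_n).\qquad\square$$

### 4.2. Construction of twins and proof of Proposition 3.1

**Lemma 4.1.** *Let $a$ be stable, and let $b$ be stationary and ergodic with $\mathbb E\ln^+\|b_0\|<\infty$. Let $B$ be an event of positive probability such that $(b,\mathbf 1_B)$ is independent of the noise. If*
$$\mathbb E[L_n(b,x)\mid B]=\mathbb E[L_n(a,x)]\qquad\text{for all } n \text{ and all } x,$$
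*then $b$ is stable and is a twin of $a$.*

*Proof.* As functions of $(x_1,\dots,x_n)$, the two sides are the densities of the two recursions started from $v=(x_0,\dots,x_{1-p})^T$, the first conditionally on $B$. These recursions thus have the same law for every $v$.

Their state at time $n$ is $\Pi_nv+\Phi_n^0$, where $\Phi^0$ denotes the recursion started from 0. Replace $v$ by $sv$, divide by $s$ and let $s\to\infty$. We find that, given $B$, $\Pi_n(b)v$ has the law of $\Pi_n(a)v$. Choose $\delta<0$ larger than the exponent of $a$. Then $\mathbb P(\|\Pi_n(b)v\|>e^{n\delta}\mid B)\to0$ for each basis vector $v$. The exponent of $b$ is therefore at most $\delta$.

In both models we now have $\Phi_n-\Phi_n^0=\Pi_n\Phi_0\to0$ a.s. For bounded Lipschitz $h$, it follows that
$$\frac1n\sum_{t=1}^n h(X^0_{t+1},\dots,X^0_{t+r})\longrightarrow\mathbb E\,h(X_1,\dots,X_r)\quad\text{a.s.}$$
The left-hand side has the same law under $a$ as under $b$ given $B$. The two deterministic limits must agree. $\square$

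*Proof of Proposition 3.1.* We have
$$\operatorname{Cov}\big(m_t(x),m_{t+h}(x)\big)=\sum_{j,k=1}^p\gamma_{j,k}(h)\,x_{t-j}\,x_{t+h-k}.\tag{4.1}$$
The only pairs of indices that produce the same monomial as $(j,k)$ are $(j,k)$ and $(k-h,j+h)$. So (3.1) says exactly that (4.1) vanishes for all $x$ and all $h\geq1$. Under $b$, the jointly Gaussian variables $m_t(x)$ are then independent, and they have the same marginal laws as under $a$. Lemma 4.1 applies with $B$ the sure event. $\square$

Call a finite signed measure $\nu$ on $(\mathbb R^p)^T$ *null* if $\int L_T(a,x)\,d\nu(a)=0$ for every $x$. Its *proper marginals* are its marginals on the proper subsets of the times $\{1,\dots,T\}$.

**Lemma 4.2.** *Let $a$ be a stable i.i.d. sequence with marginal law $\mu$, and let $T\geq2$. Let $\nu$ be a null measure with $|\nu|\leq\mu^{\otimes T}$, whose marginal at each single time is zero. Then $a$ has a finitely dependent twin $b$ with marginal law $\mu$, such that:*

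1. *the law of $(b_1,b_2)$ is $\mu^{\otimes2}+2^{-T}\sum_{s=1}^{T-1}\nu_{s,s+1}$, where $\nu_{s,s+1}$ is the marginal of $\nu$ at times $s$ and $s+1$;*
2. *if all the proper marginals of $\nu$ vanish, the law of $(b_1,\dots,b_T)$ is $\mu^{\otimes T}+2^{-T}\nu$.*

*Proof.* Let $(\omega_t)$ be i.i.d. fair bits. Call $\{s,\dots,s+T-1\}$ a block if $(\omega_s,\dots,\omega_{s+T-1})=(1,0,\dots,0)$. Distinct blocks are disjoint. Given $\omega$, draw the coefficients independently from the probability measure $\mu^{\otimes T}+\nu$ on each block, and from $\mu$ at each remaining time.

The process $b$ is a sliding function of finitely many terms of an i.i.d. sequence. It is therefore stationary and finitely dependent, hence ergodic. Its marginal law is $\mu$. A block starts at a given time with probability $2^{-T}$, so statements 1 and 2 follow by conditioning on $\omega$.

On $B=\{\omega_1=1\}$, no block contains both 0 and 1. Given such an $\omega$ and given $n$, choose $n'\geq n$ such that no block contains both $n'$ and $n'+1$. Then $\mathbb E[L_{n'}(b,x)\mid\omega]$ factorizes over complete blocks and single times. Since $\nu$ is null, it equals $\mathbb E[L_{n'}(a,x)]$. Integrating successively in $x_{n'},\dots,x_{n+1}$ gives the same equality for $n$, and Lemma 4.1 applies. $\square$

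### 4.3. Proof of Theorem 2.2

If the laws of $(m_t(x))$ agree for all $x$, the processes are twins by Lemma 4.1. Conversely, take admissible twins, and let $\Delta$ denote the difference between the values of a quantity under the two of them. Fix $n$ and let $x_t=0$ for $t\leq0$. For $d\in\mathbb N^n$, write
$$\Delta\,\mathbb E\prod_{t=1}^n\frac{(-m_t(x))^{d_t}}{d_t!}=\sum_{j\in\mathbb N^n}c_{d,j}\,x^j.$$
Each $m_t$ is a linear form in $x_1,\dots,x_{t-1}$. Hence $c_{d,j}\neq0$ implies $|j|=|d|$ and, for all $t$,
$$d_1+\dots+d_t\leq j_1+\dots+j_{t-1}\qquad\text{and}\qquad j_t\leq d_{t+1}+\dots+d_n.\tag{4.2}$$

Expand each factor $f(x_t-m_t)$ of $L_n$ in powers of $m_t$. The derivatives of $f$ are bounded and the coefficients have moments of all orders. Keeping the terms with $|d|\leq K$ thus leaves an error $O(\|x\|^{K+1})$ in expectation as $x\to0$. Since $\Delta F_n=0$ by Proposition 2.1, we obtain
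$$\sum_{d,j}c_{d,j}\prod_{t=1}^nx_t^{j_t}f^{(d_t)}(x_t)=0\tag{4.3}$$
as a formal power series at 0.

We claim that every $c_{d,j}$ vanishes. The sum in (4.3) is infinite, so we remove one variable at a time. For $0\leq t\leq n$ and a choice $\pi=(d_s,j_s)_{s>t}$ of the last indices, let
$$S_t(\pi)=\sum_{(d_s,j_s)_{s\leq t}}c_{d,j}\prod_{s\leq t}x_s^{j_s}f^{(d_s)}(x_s).$$
By the first inequality in (4.2), only finitely many terms contribute to each degree, so this is a well-defined formal series. Equation (4.3) says that $S_n=0$. Suppose that $S_t(\pi)=0$ with $t\geq1$, that is,
$$\sum_{d_t,j_t}x_t^{j_t}f^{(d_t)}(x_t)\,S_{t-1}(d_t,j_t,\pi)=0.$$
By (4.2), $j_t$ is bounded in terms of $\pi$, and $S_{t-1}(d_t,j_t,\pi)$ has no term of degree less than $d_t$. The coefficient of a given monomial in $x_1,\dots,x_{t-1}$ is therefore a *finite* linear combination of the functions $x_t^{j_t}f^{(d_t)}(x_t)$. Its Taylor series is zero, so it vanishes on $\mathbb R$ by analyticity.

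If $f$ is not holonomic, these functions are linearly independent by definition. If $p=1$, then $j_t=d_{t+1}$ is fixed by $\pi$ (with $d_{n+1}=0$), and the derivatives of $f$ are linearly independent, as their Fourier transforms show. In both cases all the $S_{t-1}(d_t,j_t,\pi)$ vanish. Descending to $t=0$ proves the claim.

Now take $d_1=\dots=d_p=0$, so that $x_1,\dots,x_p$ serve as free initial values. By stationarity, all the mixed moments of $(m_t(x))$ agree, for every sequence $x$. The exponential moment ensures that they determine its law.

Finally, if the coordinate processes are independent, the joint cumulants satisfy
$$\operatorname{cum}(m_{t_1},\dots,m_{t_r})=\sum_{k=1}^p\operatorname{cum}(a_{k,t_1},\dots,a_{k,t_r})\,x_{t_1-k}\cdots x_{t_r-k}.$$
These $p$ monomials are distinct. All the cumulants of each coordinate process are thus determined, and so is its law. $\square$

### 4.4. Proofs of Theorem 2.1 and Proposition 2.2

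For $p=1$, apply Theorem 2.2 with $x\equiv1$. For $p=2$ and non-holonomic $f$, Theorem 2.2 determines the characteristic function of $(a_1,\dots,a_n)$ at all the points
$$\big(\lambda_t\,(x_{t-1},x_{t-2})\big)_{1\leq t\leq n}.$$
Every family $(u_t,v_t)_{t\leq n}$ with nonzero entries has this form: take $x_{-1}=1$, $x_{t-1}=x_{t-2}u_t/v_t$ and $\lambda_t=v_t/x_{t-2}$. Such families are dense, so the law of $a$ is identifiable.

In the other cases, Lemma A.2 gives a nonzero null measure $\nu$ with vanishing proper marginals. Its density is bounded and supported in $U^T$, where $U$ is the ball in the statement. A small multiple of $\nu$ satisfies the hypotheses of Lemma 4.2. The resulting twin is admissible because its marginal law is $\mu$, and it is not i.i.d. by statement 2. The uniform law on a small ball centered at 0 is an admissible choice of $\mu$, so identifiability fails.

Proposition 2.2 follows in the same way from Lemma A.4. $\square$

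### 4.5. Proof of Theorem 2.3

Let $\varphi$ be the characteristic function of the noise. It satisfies $\varphi'(\lambda)\sim-\sigma^2\lambda$ at 0.

**Lemma 4.3.** *Let $G(\lambda)=g_0+ig_1\lambda-g_2\lambda^2$ with real $g_0,g_1,g_2$, and let $c$ be real. Suppose that $G(\lambda)\varphi'(\lambda)=c\lambda\varphi(\lambda)$ on $\mathbb R$. If the noise is not Gaussian, then $G=0$ and $c=0$.*

*Proof.* Dividing by $\lambda$ and letting $\lambda\to0$ gives $c=-\sigma^2g_0$. If $g_0=0$, then $c=0$, and so $G=0$.

Suppose that $g_0\neq0$. The equation makes $\varphi$ analytic near 0. A characteristic function that is analytic near 0 is analytic on all of $\mathbb R$ (Lukacs, 1970, Thm. 7.1.1). We can thus pick $\lambda_0>0$, beyond the real zeros of $G$, with $\varphi(\lambda_0)\neq0$.

A constant $G$ would make $\varphi$ Gaussian, so $(g_1,g_2)\neq(0,0)$. For $\lambda\geq\lambda_0$, we then have
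$$\frac{d}{d\lambda}\ln|\varphi(\lambda)|=\frac{c\lambda\,(g_0-g_2\lambda^2)}{(g_0-g_2\lambda^2)^2+g_1^2\lambda^2}=O(1/\lambda).$$
Hence $|\varphi|$ decays at most polynomially. This is impossible, since all the derivatives of $f$ are integrable. $\square$

*Identification.* Take admissible twins and $x=(x_1,\dots,x_p)$, with $x_t=0$ for $t\leq0$. Set
$$m=m_{p+1}(x),\qquad W=a_{1,p+2},\qquad m'=\sum_{k=2}^pa_{k,p+2}\,x_{p+2-k},\qquad M=Wm+m',$$
so that $m_{p+2}=Wx_{p+1}+m'$. Let $L=L_p(a,x)/f(0)^p$. Multiply the identity $\Delta F_{p+2}=0$ by $x_{p+2}\,e^{i\lambda x_{p+1}}$, and integrate in $x_{p+2}$ and then in $x_{p+1}$. Since the noise is centered, this gives
$$i\varphi'(\lambda)\,\Delta\mathbb E[WLe^{i\lambda m}]=\varphi(\lambda)\,\Delta\mathbb E[MLe^{i\lambda m}].\tag{4.4}$$

Write $L=1+\ell_1+\ell_2+O(\|x\|^3)$, where $\ell_r$ is a real random homogeneous polynomial of degree $r$ in $x$. The constant in the remainder is polynomially bounded in the coefficients. For fixed $\lambda$, we may therefore compare the terms of each degree in $x$ in (4.4).

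Degree 0 gives $\Delta\mathbb E W=0$. Degree 1 gives
$$i\varphi'(\lambda)\big(\Delta\mathbb E[W\ell_1]+i\lambda\,\Delta\mathbb E[Wm]\big)=\varphi(\lambda)\,\Delta\mathbb E M.$$
Taking $\lambda=0$ yields $\Delta\mathbb EM=0$. The bracket then vanishes for small $\lambda\neq0$, so $\Delta\mathbb E[Wm]=0$, and hence $\Delta\mathbb Em'=0$. As $x$ is arbitrary, the twins share $\mathbb Ea_0$ and all the $\gamma_{j,1}(1)$. Thus $\beta_1$ is identifiable for every noise.

Degree 2 gives
$$i\varphi'(\lambda)\,G(\lambda)=\varphi(\lambda)\big(\Delta\mathbb E[M\ell_1]+i\lambda\,\Delta\mathbb E[Mm]\big),$$
where
$$G(\lambda)=\Delta\mathbb E[W\ell_2]+i\lambda\,\Delta\mathbb E[Wm\ell_1]-\tfrac12\lambda^2\,\Delta\mathbb E[Wm^2].$$
Taking $\lambda=0$ yields $\Delta\mathbb E[M\ell_1]=0$. For non-Gaussian noise, Lemma 4.3 applies at each fixed $x$ and shows that $\Delta\mathbb E[Wm^2]=\Delta\mathbb E[Mm]=0$. Hence $\Delta\mathbb E[mm']=0$, and
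$$\Delta\mathbb E[m_{p+1}m_{p+2}]=x_{p+1}\,\Delta\mathbb E[Wm]+\Delta\mathbb E[mm']=0.$$
The means agree, so the quadratic form (4.1) with $h=1$ is identifiable. Up to factors of 2, its coefficients are the sums (2.2). The sum with $j=k=p$ is $\beta_p$.

*Non-identification.* Let $\Gamma$ be any matrix for which all the sums (2.2) vanish. Take $\tau>0$ small enough for the i.i.d. $\mathcal N(0,\tau I_p)$ sequence to be stable. For small $\delta>0$, the matrix $\tau I_p+\delta(\Gamma e^{is}+\Gamma^Te^{-is})$ is positive definite for all real $s$. So there is a centered 1-dependent stationary Gaussian process with covariance $\tau I_p$ and lag-one autocovariance $\delta\Gamma$. By Proposition 3.1, it is a twin of the i.i.d. sequence.

An identifiable linear function must therefore vanish on every such $\Gamma$, which means that it is a combination of the sums (2.2). For $1<k<p$, take $\Gamma_{k,k}=1$, $\Gamma_{k-1,k+1}=-1$ and all other entries zero. This gives a twin with $\beta_k\neq0$, whatever the noise.

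It remains to treat $k=p\geq2$ with Gaussian noise. There, Lemma A.3 and statement 1 of Lemma 4.2 give a bounded twin of an i.i.d. sequence with $\beta_p>0$. $\square$

## Appendix A. Some null measures

Write $\partial_{k,t}=\partial/\partial a_{k,t}$ and $z_t=x_t-m_t(x)$, so that $\partial_{k,t}f(z_t)=-x_{t-k}f'(z_t)$. We use the standard fact that a product of nonzero differential operators with polynomial coefficients is nonzero.

**Lemma A.1.** *Let $p\geq3$ and $T=2$, or let $p=2$, $T=3$ and $f$ be holonomic. There is a nonzero differential operator $P$ in $a_1,\dots,a_T$, with polynomial coefficients that do not depend on $x$, such that $PL_T(\cdot,x)=0$ for all $x$.*

*Proof.* For $p\geq3$, take $P=\partial_{1,1}\partial_{3,2}-\partial_{2,1}\partial_{2,2}$. Both products send $L_2$ to $x_0x_{-1}f'(z_1)f'(z_2)$.

Let $p=2$. Let $D_N$ be the span of the operators $y^j(d/dy)^d$ with $j+d\leq N$, which has dimension $\binom{N+2}2$. Put $V_N=D_Nf$. By assumption, $Sf=0$ for some nonzero $S\in D_r$. The subspace $D_{N-r}S$ of $D_N$ annihilates $f$ and has dimension $\binom{N-r+2}2$. Therefore $\dim V_N=O(N)$.

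Consider the operators $a^u\partial^v$ in the six variables $a_{k,t}$, with $|u|,|v|\leq N$. They are linearly independent, and their number $\binom{N+6}{6}^2$ is of order $N^{12}$. Each of them sends $L_3$ to a function
$$\pm\,a^u\,Q(x_{-1},x_0,x_1,x_2)\prod_{t=1}^3f^{(d_t)}(z_t),$$
where $Q$ is a monomial of degree $d_1+d_2+d_3\leq N$. In $Q$, substitute
$$x_2=z_2+a_{1,2}x_1+a_{2,2}x_0,\qquad\text{and then}\qquad x_1=z_1+a_{1,1}x_0+a_{2,1}x_{-1}.$$
This shows that all the images lie in the span of the functions
$$a^{u'}x_{-1}^{j}\,x_0^{j'}\,h_1(z_1)\,h_2(z_2)\,h_3(z_3),\qquad|u'|\leq3N,\quad j,j'\leq N,\quad h_t\in V_{2N}.$$
This span has dimension $O(N^{6+2+3})=O(N^{11})$. For large $N$, some nontrivial linear combination of the operators must annihilate $L_3$. $\square$

**Lemma A.2.** *In the cases of Lemma A.1, let $U$ be an open ball of $\mathbb R^p$. There is a nonzero null measure with density in $C_c^\infty(U^T)$ whose proper marginals all vanish.*

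*Proof.* Let $N$ exceed the degrees of the coefficients of $P$, and set $R=\big(\prod_{t=1}^T\partial_{1,t}^N\big)P$. The formal adjoint $R^*$ is nonzero and has polynomial coefficients. So there is $\chi\in C_c^\infty(U^T)$ with $g=R^*\chi\neq0$.

For every smooth $h$, we have $\int hg=\int\chi\,Rh$. This vanishes for $h=L_T(\cdot,x)$. It also vanishes when $h$ does not depend on $a_t$ for some $t$, because $Ph$ is then a polynomial of degree less than $N$ in $a_{1,t}$. $\square$

**Lemma A.3.** *Let $f$ be Gaussian, $p\geq2$ and $T=p+1$. There are compactly supported $\mu$ and $\nu$ satisfying the hypotheses of Lemma 4.2, with $\sum_{s=1}^{p}\int a_{p,s}\,a_{p,s+1}\,d\nu>0$.*

*Proof.* Let $0<r<1/p$, and let $\mathbf e_1,\dots,\mathbf e_p$ be the canonical basis. Take for $\mu$ the average of the uniform laws on the segments $[-r,r]\mathbf e_1$ and $[-r,r]\mathbf e_p$ and on the centered ball of radius $r$. The corresponding i.i.d. sequence is stable.

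Let $\chi$ be a smooth probability density supported in this ball, and let $\mathcal D=\{u^2+v^2<r^2\}$. Define $\nu$ by
$$\int h\,d\nu=\delta\int_{\mathcal D}\iint h(u\mathbf e_1,a_2,\dots,a_{p-1},v\mathbf e_p,w)\,\big(u\,\partial_1\chi(w)-v\,\partial_p\chi(w)\big)\,dw\,d\mu^{\otimes(p-2)}\,du\,dv,$$
where the middle variables are absent if $p=2$. For small $\delta>0$, we have $|\nu|\leq\mu^{\otimes T}$.

Since $\int\partial_k\chi=0$, the marginal of $\nu$ on the first $p$ times vanishes. So does its marginal at time $p+1$, since $u$ and $v$ have integral zero on $\mathcal D$. Only $s=p$ contributes to the sum in the statement. Integration by parts shows that this sum equals $\delta\int_{\mathcal D}v^2\,du\,dv>0$.

To see that $\nu$ is null, integrate the last factor of $L_T$ by parts:
$$\int f(z_{p+1})\,\partial_k\chi(w)\,dw=x_{p+1-k}\int f'(z_{p+1})\,\chi(w)\,dw.$$
It follows that $\int L_T\,d\nu$ is a multiple of
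$$\int_{\mathcal D}(ux_p-vx_1)\,f(x_1-ux_0)\,f(x_p-vx_0)\,du\,dv.$$
Since $f$ is Gaussian, the product of the two densities depends only on the distance from $(x_1,x_p)$ to $x_0(u,v)$. Reflect $(u,v)$ in a line through $0$ and $(x_1,x_p)$. This preserves $\mathcal D$ and that distance, and it changes the sign of $ux_p-vx_1$. The integral is therefore zero. $\square$

The last construction uses the failure of quasi-analyticity, as do the counterexamples on projections of measures in Bélisle, Massé and Ransford (1997). It also uses the fact that $\varepsilon_1$ and $\varepsilon_2$ are exchangeable.

**Lemma A.4.** *Let $p=2$, $T=3$ and $0<\kappa<1$. There is a nonzero real function $g$, with vanishing proper marginals and $|g(a)|\leq C\prod_{t=1}^3e^{-\|a_t\|^\kappa}$, such that $g(a)\,da$ is null for every $f$ satisfying (H).*

*Proof.* Fix $1<s<1/\kappa$. We use three facts about the Gevrey class of order $s$ (Rodino, 1993, Ch. 1). It contains bump functions of arbitrarily small support. It is preserved by analytic changes of variables and by multiplication by analytic functions. Its compactly supported elements have Fourier transforms bounded by $Ce^{-c\|a\|^{1/s}}$.

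With the convention $y_0=1$, the map
$$(\lambda_1,\lambda_2,\lambda_3,y_{-1},y_1,y_2)\longmapsto\xi=\big(\lambda_t\,(y_{t-1},y_{t-2})\big)_{t=1,2,3}$$
is an analytic diffeomorphism of $\Omega=(\mathbb R\setminus\{0\})^6$ onto itself. Choose a nonzero real Gevrey function $h(\lambda,y)$ with compact support in $\Omega$, which is even in $\lambda$ and changes sign when $\lambda_1$ and $\lambda_2$ are exchanged. Define $g$ by
$$\widehat g(\xi)=\int e^{-i\xi\cdot a}g(a)\,da=e^{-i(\lambda_1y_1+\lambda_2y_2)}\,h(\lambda,y)$$
on $\Omega$, and $\widehat g=0$ elsewhere. Then $g$ is real and nonzero, and it satisfies the required bound because $1/s>\kappa$. Its proper marginals vanish because $\widehat g(\xi)=0$ whenever some $\xi_t=0$.

For $x$ with nonzero entries, Fourier inversion of each factor of $L_3$ gives
$$\int L_3(a,x)\,g(a)\,da=\frac1{(2\pi)^3}\int\widehat f(\lambda_1)\widehat f(\lambda_2)\widehat f(\lambda_3)\,e^{i\lambda_3x_3}\,h(x_0\lambda,\,x/x_0)\,d\lambda.$$
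The integrand changes sign when $\lambda_1$ and $\lambda_2$ are exchanged, so the integral is zero. Continuity extends this to all $x$. $\square$

## References

- Anděl, J. (1976). Autoregressive series with random parameters. *Math. Operationsforsch. Statist.* 7, 735–741.
- Athreya, K. B., Saha, K. and Srivastava, R. (2017). AR(1) sequence with random coefficients: regenerative properties and its application. arXiv:1709.03753.
- Bélisle, C., Massé, J.-C. and Ransford, T. (1997). When is a probability measure determined by infinitely many projections? *Ann. Probab.* 25, 767–786.
- Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. *Ann. Probab.* 20, 1714–1730.
- Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Adv. Appl. Probab.* 18, 211–220.
- Hoderlein, S., Holzmann, H. and Meister, A. (2017). The triangular model with random coefficients. *J. Econometrics* 201, 144–169.
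- Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.
- Lee, W. (2025). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.
- Lipshitz, L. (1988). The diagonal of a D-finite power series is D-finite. *J. Algebra* 113, 373–378.
- Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin.
- Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Rev. Econ. Stud.* 85, 1193–1250.
- Nicholls, D. F. and Quinn, B. G. (1982). *Random Coefficient Autoregressive Models: An Introduction*. Springer.
- Proïa, F. and Soltane, M. (2018). A test of correlation in the random coefficients of an autoregressive process. *Math. Methods Statist.* 27, 119–144.
- Proïa, F. and Soltane, M. (2020). Comments on the presence of serial correlation in the random coefficients of an autoregressive process. arXiv:2005.13951.
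- Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.
- Rodino, L. (1993). *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific.
- Tang, X. and Yu, P. (2026). Estimation of random-coefficient dynamic panel data models with a fixed T. arXiv:2608.23988.
- Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29, 1028–1045.
- Zeilberger, D. (1990). A holonomic systems approach to special functions identities. *J. Comput. Appl. Math.* 32, 321–368.
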